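# Fast Remainders versus Finite-Sample Minimax Risk for a Mean with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of average regression functionals are often selected by one of two rules: make the remainder in the asymptotically linear expansion small, or minimize the worst-case mean squared error (MSE) given the covariates. Qiu (2022) asks whether, over Hölder classes, the second rule does as well as the first in large samples. We answer this question for a mean with data missing at random. We assume overlap, normal errors with known variance, and a covariate density on $[0,1]^d$ bounded above and away from zero. Let $s_\gamma$ and $s_\alpha$ be the known Hölder orders of the regression function and the inverse propensity score.

For $s_\alpha+s_\gamma>d/2$, we prove that the benchmark remainder rate of Newey and Robins (2018) is the fastest that any estimator can attain uniformly. The minimax linear estimator has a vanishing remainder throughout the model if and only if $s_\gamma>d/2$. In that range, its worst-case mean squared remainder is polynomially larger than the optimum unless $s_\gamma=s_\alpha+d/2$. The same holds for every estimator that matches its finite-sample risk. For $s_\gamma>d/2$ we also determine, up to constants, the second-order loss in finite-sample risk that a smaller remainder requires.

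## 1 Introduction

Applied researchers who reweight an observational sample must decide how finely to balance the covariates. First-order theory offers little guidance, because many choices lead to the same efficient limit distribution. Two finer criteria are in use. *Approach 1*, in the terminology of Qiu (2022), starts from the expansion

$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\phi_i+R_n,$$

where $\phi_i$ is the efficient influence function, and prefers an estimator whose remainder $R_n$ vanishes quickly (Newey and Robins, 2018). *Approach 2* conditions on the covariates and minimizes the worst-case MSE over a class of regression functions (Donoho, 1994; Armstrong and Kolesár, 2018, 2021). Can one estimator be optimal in both senses?

Qiu (2022) brings the two approaches together. For linear classes of growing dimension, that paper shows that a finite-sample minimax estimator is asymptotically efficient, and compares its remainder with those of cross-fitted estimators. It leaves open whether Approach 2 keeps up with Approach 1 over Hölder classes of sufficiently high order.

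We settle this question for the leading example of that paper, the mean with data missing at random, in the model described in the abstract. There are three results.

First, we find the best remainder available to any estimator when $s_\alpha+s_\gamma>d/2$. Newey and Robins (2018) describe their benchmark as the fastest known rate. We show that it is the minimax rate. When $s_\gamma\ge d/2$, the unpenalized estimator of Qiu (2022) attains it with a suitable basis, so neither debiasing nor cross-fitting can improve its worst-case order.

Second, we find the remainder of the exact minimax linear estimator over the Hölder ball. It vanishes throughout the model precisely when $s_\gamma>d/2$. However high the smoothness, its mean square has the optimal order only on the line $s_\gamma=s_\alpha+d/2$. Off this line, no estimator, linear or otherwise, is optimal under both approaches.

Third, for $s_\gamma>d/2$ we characterize the trade-off between the criteria. Suppose that $s_\gamma<s_\alpha+d/2$, as happens with equal smoothness, and that we wish to divide the mean squared remainder by a large feasible factor $\Lambda$. The necessary excess finite-sample risk grows like a power of $\Lambda$ for weighting estimators. For unrestricted estimators it grows like a power of $\log\Lambda$.

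The closest lower bound is that of Robins et al. (2009), who bound the error in estimating $\theta_0$. When $s_\alpha+s_\gamma>d/2$, that error has order $n^{-1/2}$ and does not reveal the size of $R_n$. We adapt their two-prior construction for one of our three bounds on $R_n$. The other two treat the linear term as a random quantity to be predicted. Mukherjee et al. (2017) obtain efficiency for $s_\alpha+s_\gamma>d/2$ with higher-order influence functions. McGrath and Mukherjee (2022) give lower bounds for specific tuning and splitting schemes, and Escanciano and Terschuur (2026) study the variance cost of second-order corrections. Second-order minimax theory exists for the unconditional MSE in other semiparametric models (Dalalyan et al., 2006). We know of no earlier minimax lower bound for the remainder criterion of Newey and Robins (2018), or of an earlier bound linking the two approaches.

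Within Approach 2, Armstrong and Kolesár (2021) identify $d/2$ as the smoothness threshold for conditional root-$n$ inference, and relate minimax weights to matching. Hirshberg et al. (2019) prove first-order efficiency of minimax linear estimators over balls in reproducing kernel Hilbert spaces; see also Kallus (2020). Hirshberg and Wager (2021) prove efficiency of augmented versions over Donsker classes. Our upper bound for the minimax weights borrows their idea of approximating the Riesz representer by a function of controlled norm.

Section 2 illustrates the rates. Section 3 sets out the model and the criteria, Section 4 defines the estimators, and Section 5 states the results. All proofs are in the Appendix.

## 2 Illustration: Three covariates and two derivatives

Take $d=3$ and $s_\alpha=s_\gamma=2$. Table 1 reports the exact orders given by our theorems. Excess risk is the increase in $n$ times the conditional worst-case MSE, relative to the minimax linear estimator.

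**Table 1: Worst-case orders for $d=3$ and $s_\alpha=s_\gamma=2$**

| Estimator | Root mean squared remainder | Excess risk |
|---|---|---|
| Minimax linear | $n^{-1/8}$ | $0$ |
| Series weights with $n^{6/11}$ terms | $n^{-5/22}$ | $n^{-2/11}$ |
| Thresholded series estimator | $n^{-5/22}$ | $(\log n/n)^{1/4}$ |

No estimator has a remainder of smaller order than $n^{-5/22}$. Subject to attaining that order, the second row has the smallest order of excess risk among weighting estimators, and the third among all estimators.

The conflict arises because Approach 2 chooses the least favorable regression function after the sample is drawn. That function can follow the chance imbalance between respondents and nonrespondents in each small region. Removing this imbalance adds noise to the weights, and the noise enters the remainder.

## 3 General framework

### 3.1 Setup

We observe $n$ independent copies of $(Y,X,T)$, where $T\in\{0,1\}$ indicates response and

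$$Y=T\{\gamma_0(X)+e\}.$$

The parameter is $\theta_0=\mathbb E[\gamma_0(X)]$. The inverse propensity score is $\omega(x)=1/\Pr\{T=1\mid X=x\}$, and the Riesz representer is $\alpha_0=T\omega(X)$. This is Example 3.1 of Qiu (2022).

For $s>0$, let $m=\lceil s\rceil-1$. The Hölder norm $\|g\|_s$ on $[0,1]^d$ is the largest of the sup norms of the partial derivatives of order at most $m$ and the $(s-m)$-Hölder constants of those of order $m$. The constants $d$, $s_\alpha>0$, $s_\gamma>0$ and $B\ge3$ are fixed and known.

**Assumption H.**

1. *The error $e$ is standard normal and independent of $(X,T)$.*
2. *The covariate $X$ has a density $f$ on $[0,1]^d$ with $1/B\le f\le B$.*
3. *$\|\omega\|_{s_\alpha}\le B$ and $\gamma_0\in\mathcal H:=\{\gamma:\|\gamma\|_{s_\gamma}\le B\}$.*

Let $\mathcal P$ be the set of distributions satisfying Assumption H. Part 3 implies overlap. The density $f$ is unknown and need not be smooth.

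We write $\mathbb E_n$ for a sample average, $\|w\|_n^2=\mathbb E_n[w^2]$, and $\mathscr W_n=\{(X_i,T_i)\}_{i=1}^n$. The constants in $\lesssim$ and $\asymp$ depend only on $(d,s_\alpha,s_\gamma,B)$, and all bounds are asserted for sufficiently large $n$.

### 3.2 Two criteria

Here $\phi=\gamma_0(X)+\alpha_0e-\theta_0$, so

$$R_n=\sqrt n(\hat\theta-\theta_n^\circ),\qquad \theta_n^\circ:=\mathbb E_n[\gamma_0+\alpha_0(Y-\gamma_0)].$$

We measure performance under Approaches 1 and 2 by

$$\mathsf R(\hat\theta):=\sup_{\mathbb P\in\mathcal P}\mathbb E[R_n^2],\qquad
\mathsf M(\hat\theta):=n\sup_{\gamma\in\mathcal H}\mathbb E_\gamma\big[(\hat\theta-\mathbb E_n\gamma)^2\mid\mathscr W_n\big].$$

Up to the factor $n$, the second is criterion (4.4) of Qiu (2022) with a Hölder ball in place of the linear class.

Put $a=s_\alpha/d$ and $b=s_\gamma/d$. Each approach has a natural number of terms:

$$k_1:=n^\kappa,\quad \kappa:=\max\Big\{\frac1{2a+1},\frac1{2b+1},\frac2{2a+2b+1}\Big\},\qquad k_2:=n^{1/(2b)}.$$

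The corresponding remainder rates will be $\Delta_n$ and $\varepsilon_n$, where

$$\Delta_n^2:=\frac{k_1}{n},\qquad \varepsilon_n^2:=\max\Big\{\frac{k_2}{n},\,k_2^{-2a}\Big\}=n^{-\min\{a,\,b-1/2\}/b}.$$

If $b<a+1/2$, then $k_1/k_2\to0$ and $\varepsilon_n^2=k_2/n$. If $b>a+1/2$, then $k_2/k_1\to0$, $\Delta_n^2=k_1^{-2a}$ and $\varepsilon_n^2=k_2^{-2a}$. In both cases $\varepsilon_n/\Delta_n$ is a positive power of $n$. If $b=a+1/2$, the rates coincide.

## 4 The estimators

### 4.1 Minimax weights

A *weighting estimator* has the form $\mathbb E_n[wY]$, where $w=(w_1,\dots,w_n)$ depends only on $\mathscr W_n$ and $w_i=0$ whenever $T_i=0$. For such an estimator,

$$\mathsf M=\|w\|_n^2+nI(w)^2,\qquad I(w):=\sup_{\gamma\in\mathcal H}\big|\mathbb E_n[(w-1)\gamma]\big|, \tag{4.1}$$

$$R_n=\sqrt n\,\mathbb E_n[(w-1)\gamma_0]+\sqrt n\,\mathbb E_n[(w-\alpha_0)e]. \tag{4.2}$$

Given $\mathscr W_n$, the last term is $N(0,\|w-\alpha_0\|_n^2)$. The *minimax linear estimator* $\hat\theta_{ML}$ uses the unique minimizer $\hat w$ of (4.1). We define the *excess risk* of an arbitrary estimator by

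$$\mathsf D(\hat\theta):=\sup_{\mathbb P\in\mathcal P}\mathbb E\big[\mathsf M(\hat\theta)-\mathsf M(\hat\theta_{ML})\big].$$

### 4.2 Series weights

Divide $[0,1]^d$ into $k$ congruent cubes. The number of cubes is always a power of $2^d$, so the partitions are nested. Fix $\ell=\lceil\max\{s_\alpha,s_\gamma\}\rceil$. Let $p$ be a Lebesgue-orthonormal basis, built cube by cube, of the piecewise polynomials of degree at most $\ell$. Define

$$\hat G=\mathbb E_n[Tpp'],\qquad w_i^k=T_i\,p(X_i)'\hat G^{-1}\mathbb E_n[p],\qquad \tilde\theta_k=\mathbb E_n[w^kY].$$

We set $w^k=0$ outside the event $\mathcal E_k=\{\lambda_{\min}(\hat G)\ge B^{-2}/2\}$. On this event, $\tilde\theta_k$ is the estimator of Qiu (2022) with zero penalty, and $\mathbb E_n[(w^k-1)p]=0$.

### 4.3 A thresholded estimator

For $k\le k_2/3$, put $L=\log(k_2/k)$. Let $k'$ be the smallest number of cubes that is at least $k_2L^{-1/(2b)}$. When $b>1/2$, we have $k\le k'\lesssim k_2$. Define

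$$Z=\tilde\theta_{k'}-\tilde\theta_k,\qquad \hat v=\|w^{k'}-w^k\|_n^2,\qquad t=\frac{\sqrt{2L\hat v}+\sqrt{k'/n}}{\sqrt n},$$

$$\check\theta_k=\tilde\theta_k+\operatorname{sign}(Z)(|Z|-t)_+.$$

This estimator departs from the coarse fit only when the finer fit disagrees with it substantially. The device is familiar from Bickel (1984), Lepski (1990) and Armstrong et al. (2025).

## 5 Asymptotic results

### 5.1 The fastest remainder rate

**Theorem 5.1.** *Suppose Assumption H holds and $s_\alpha+s_\gamma>d/2$.*

*(i) There is $c>0$ such that every estimator satisfies*

$$\sup_{\mathbb P\in\mathcal P}\mathbb P\{|R_n|\ge c\Delta_n\}\ge c.$$

*(ii) Some weighting estimator has $\mathsf R\lesssim\Delta_n^2$. If $s_\gamma\ge d/2$, one can use $\tilde\theta_k$ with $k\asymp k_1$.*

The benchmark of Newey and Robins (2018) is $\sqrt n\,k^{-a-b}+k^{-a}+k^{-b}+\sqrt{k/n}$, whose minimum over $k$ has order $\Delta_n$. Their cross-fitted estimators attain it in several ranges of smoothness, including $s_\gamma>d/2$. The main new statement is therefore part (i).

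**Remark 5.1.** Theorem 5.1(i) of Qiu (2022) displays a remainder of order $k^{1-b}/\sqrt n$ for this basis. For $b\ge1$, this is $o(\Delta_n)$, which no estimator can achieve uniformly. That display should be read as the order of the own-observation term. Its proof shows only that the other terms are $o_p(1)$.

### 5.2 The remainder under finite-sample optimality

**Theorem 5.2.** *Suppose Assumption H holds.*

*(i) If $s_\gamma>d/2$, then $\mathsf R(\hat\theta_{ML})\asymp\varepsilon_n^2$. Moreover, every estimator with $\mathsf D(\hat\theta)\le0$ has $\mathsf R(\hat\theta)\gtrsim\varepsilon_n^2$.*

*(ii) If $s_\gamma\le d/2$, there is a fixed $\mathbb P\in\mathcal P$, with uniform $X$, constant $\omega$ and $\gamma_0=0$, under which the remainder of $\hat\theta_{ML}$ is not $o_p(1)$.*

At first order, the question of Qiu (2022) thus has an affirmative answer exactly when $s_\gamma>d/2$. In that range, the answer in terms of mean squared remainder rates is affirmative exactly when $s_\gamma=s_\alpha+d/2$. The lower bound in part (i) also applies to an exact nonlinear minimizer of $\mathsf M$.

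### 5.3 The trade-off between the two approaches

Let $\mathsf D_{\rm all}(r)$ be the infimum of $\mathsf D(\hat\theta)$ over all estimators with $\mathsf R(\hat\theta)\le r$. Let $\mathsf D_{\rm w}(r)$ be the same infimum over weighting estimators.

**Theorem 5.3.** *Suppose Assumption H holds and $s_\gamma>d/2$. There are constants $c_0,C_0>0$ for which the following hold uniformly over $C_0\Delta_n^2\le r\le c_0\varepsilon_n^2$. Write $\Lambda=\varepsilon_n^2/r$.*

*(i) If $s_\gamma<s_\alpha+d/2$, then*

$$\mathsf D_{\rm w}(r)\asymp\varepsilon_n^2\,\Lambda^{2b-1},\qquad \mathsf D_{\rm all}(r)\asymp\varepsilon_n^2\,(\log\Lambda)^{1-1/(2b)}.$$

*These orders are attained by $\tilde\theta_k$ and $\check\theta_k$, respectively, with $k\asymp nr$.*

*(ii) If $s_\gamma>s_\alpha+d/2$, then $\mathsf D_{\rm w}(r)\asymp\mathsf D_{\rm all}(r)\asymp\varepsilon_n^2$. This order is attained by $\tilde\theta_k$ with $k\asymp k_1$.*

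All these excess risks tend to zero, so the conflict is of second order. Part (i) shows that requiring weights to ignore the outcomes can make the conflict polynomially more costly.

**Remark 5.2.** The orders are unchanged if excess risk is measured from the minimum of $\mathsf M$ over all estimators. Apply Lemma B.3 with the function $g$ constructed in the proof of Lemma B.2. Together with (B.2), it shows that the expectations of the two benchmarks differ by $O(\varepsilon_n^2)$.

**Remark 5.3.** We do not determine exact constants, the cost of unknown smoothness, or the trade-off when $s_\gamma\le d/2$.

# Appendix

## Notations

Write $v_k=k/n+k^{-2a}$ and $V_n(g)=\mathbb E_n[2g-Tg^2]$. By the definition of $k_1$,

$$k^{-2a}+k^{-2b}+nk^{-2(a+b)}\lesssim k/n\qquad\text{for }k\gtrsim k_1. \tag{A.1}$$

Fix a smooth function $\psi$ with compact support in $(0,1)^d$ and $\|\psi\|_\infty=1$, orthogonal to all polynomials of degree at most $\ell$. Let $\psi_j$ be its copy on the $j$th of $k$ cubes, with the argument rescaled and the height unchanged. Choose $c_\psi>0$ so that

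$$\Big\|c_\psi k^{-s/d}\sum_j\xi_j\psi_j\Big\|_s\le1$$

for $s\in\{s_\alpha,s_\gamma\}$, all $k$ and all signs $\xi_j$. For signs $\xi_j,\zeta_j$ and amplitudes $0\le\delta_1\le c_\psi k^{-a}$ and $0\le\delta_2\le c_\psi k^{-b}$, the functions

$$\omega=2+\delta_1\sum_j\xi_j\psi_j,\qquad f=\omega/2,\qquad \gamma_0=\delta_2\sum_j\zeta_j\psi_j \tag{A.2}$$

define a member of $\mathcal P$. We also use the consequence $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ of Hölder's inequality.

## A Proofs of main results

### Proof of Theorem 5.1

**Proof of statement (i).**

*Step 1: posterior means.* Under (A.2), $T$ is Bernoulli$(1/2)$. The covariate is uniform given $T=1$, and has density $1+\delta_1\sum_j\xi_j\psi_j$ given $T=0$. Label each observation by its cube and its value of $T$. The labels are uniform on $2k$ values, whatever the signs.

Let $N_{j0}$ and $N_{j1}$ be the group sizes. Given the labels, the groups are independent. Group $(j,0)$ depends only on $\xi_j$, and group $(j,1)$ only on $\zeta_j$.

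Let $\Pi_0$ be the prior with independent uniform signs. Its posterior is a product measure, with means $\bar\xi_j$ and $\bar\zeta_j$. If $q_\pm$ are the two likelihoods of a group, its posterior mean has second moment

$$\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\int(\sqrt{q_+}-\sqrt{q_-})^2.$$

The right side is subadditive over observations. One observation contributes at most $2\delta_1^2$ if $T=0$, and at most $\delta_2^2$ if $T=1$. Hence

$$\mathbb E[\bar\xi_j^2\mid\text{labels}]\le2N_{j0}\delta_1^2,\qquad \mathbb E[\bar\zeta_j^2\mid\text{labels}]\le N_{j1}\delta_2^2. \tag{A.3}$$

*Step 2: one unknown function.* Take $k\asymp n^{1/(2a+1)}$, $\delta_2=0$ and $\delta_1=ck^{-a}$, with $c$ small. Then

$$\sqrt n\,\theta_n^\circ=2\sqrt n\,\mathbb E_nY+\delta_1\sum_j\xi_jS_j,\qquad S_j=\frac1{\sqrt n}\sum_iY_i\psi_j(X_i).$$

Each $S_j$ is observed. Its summands are independent and centered, so $\mathbb ES_j^2\asymp k^{-1}$ and, since $k\le n$, $\mathbb ES_j^4\lesssim k^{-2}$.

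Draw $\xi'$ from the posterior, independently of $\xi$ given the data, and put $\Gamma=\sum_j(\xi_j-\xi_j')S_j$. By Cauchy–Schwarz and (A.3), $\sum_j\mathbb E[S_j^2\bar\xi_j^2]\lesssim(n\delta_1^2/k)^{1/2}\lesssim c$. For small $c$, conditional independence therefore gives

$$\mathbb E\Gamma^2=2\sum_j\mathbb E[S_j^2(1-\bar\xi_j^2)]\gtrsim1,\qquad \mathbb E\Gamma^4\le48\,\mathbb E\Big(\sum_jS_j^2\Big)^2\lesssim1.$$

By the Paley–Zygmund inequality, $|\Gamma|$ exceeds a positive constant with probability bounded away from zero. For any estimator, the remainders computed with $\xi$ and with $\xi'$ have the same distribution and differ by $\delta_1\Gamma$. This proves the bound with $n^{-a/(2a+1)}$ in place of $\Delta_n$.

Now take $k\asymp n^{1/(2b+1)}$, $\delta_1=0$ and $\delta_2=ck^{-b}$. The same representation holds with $\delta_2\zeta_j$ in place of $\delta_1\xi_j$ and with $S_j=n^{-1/2}\sum_i(1-2T_i)\psi_j(X_i)$. The same argument gives the rate $n^{-b/(2b+1)}$. If $|a-b|\ge1/2$, one of these two rates equals $\Delta_n$.

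*Step 3: two unknown functions.* Let $|a-b|<1/2$. Take $k\asymp n^{2/(2a+2b+1)}$, $\delta_1=ck^{-a}$ and $\delta_2=ck^{-b}$. Let $\Pi_\pm$ be the priors with uniform $\xi$ and $\zeta=\pm\xi$. The likelihood ratio of the data under $\Pi_\pm$, relative to $\Pi_0$, is $\prod_j(1\pm\bar\xi_j\bar\zeta_j)$.

Condition on the labels, and bound the Kullback–Leibler divergence in each cube by the chi-squared divergence. By (A.3), the total divergence is at most

$$\sum_j2\,\mathbb E[N_{j0}N_{j1}]\,\delta_1^2\delta_2^2\le\frac{n^2\delta_1^2\delta_2^2}{2k}\lesssim c^4.$$

For small $c$, Pinsker's inequality implies that every test between $\Pi_+$ and $\Pi_-$ has average error probability at least $1/4$.

Under $\Pi_\pm$ we have $\theta_0=\pm\vartheta$, where $\vartheta=\frac12\delta_1\delta_2\int\psi^2\asymp\Delta_n/\sqrt n$. Given the signs,

$$\theta_n^\circ-2\mathbb E_nY=\mathbb E_n[\gamma_0(1-\alpha_0)+(\omega-2)Y]$$

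has mean $\theta_0$ and variance $O((\delta_1^2+\delta_2^2)/n)$. This variance is $o(\vartheta^2)$, because $|a-b|<1/2$ implies $n\min\{\delta_1^2,\delta_2^2\}\to\infty$.

Use the sign of $\hat\theta-2\mathbb E_nY$ as a test. Outside an event of probability $o(1)$, an error implies $|R_n|\ge\sqrt n\,\vartheta/2$. The statement follows.

**Proof of statement (ii).** Let $k\asymp k_1$. For $b\ge1/2$, the claim follows from (4.2), Lemma B.1 and (A.1).

For $b<1/2$, we use a split-sample jackknife of the kind studied by Dhaene and Jochmans (2015). Fix an integer $J\ge1/(1-\kappa)$. Discard fewer than $J!$ observations so that $J!$ divides $n$. This changes $\theta_n^\circ$ by $O(1/n)$ in $L^2$, which is negligible.

For $j\le J$, split the sample into $j$ equal parts and let $\bar\theta_j$ be the average of $\tilde\theta_k$ over the parts. Put

$$\hat\theta=\sum_{j=1}^J\sigma_j\bar\theta_j,\qquad \sigma_j=(-1)^{j-1}\binom Jj.$$

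This is a weighting estimator. Its coefficients satisfy $\sum_j\sigma_j=1$ and $\sum_j\sigma_jj^m=0$ for $1\le m<J$.

In each part, the noise term of (4.2) and the term $A_1$ of Lemma B.1 contribute $O(\Delta_n)$ to the remainder in $L^2$. Since $(k/n)^J\lesssim1/n$, it remains to show that, in a part of size $N\asymp n$,

$$\operatorname{var}(A_2)\lesssim\frac{k^{-2b}}N,\qquad \mathbb EA_2=\sum_{m=1}^{J-1}B_mN^{-m}+O\big((k/N)^J\big), \tag{A.4}$$

where the $B_m$ do not depend on $N$.

Write the block of $p$ for cube $j$ as $\sqrt k\,q_j$, where $q_j$ is bounded and vanishes outside the cube. With $\bar\omega$ and $u$ as in the proof of Lemma B.1, define

$$Z_j=k\big(q_j(1-T\bar\omega),\ Tq_jq_j',\ k^bTq_ju\big),\qquad H(x,G,y)=x'G^{-1}y.$$

By (B.1), on $\mathcal E_k$ we have $A_2=k^{-b-1}\sum_jH(\mathbb E_NZ_j)$.

The vector $Z_j$ has fixed dimension and norm $O(k)$, and it is nonzero with probability $O(1/k)$. Its mean lies in a fixed compact set on which $H$ is smooth, and $H(\mathbb EZ_j)=0$. Modify $H$ outside a small fixed neighborhood of this set so that it is smooth with compact support. By Bernstein's inequality, the modified sum equals $A_2$ except with probability $O(ke^{-cN/k})$. Both have bounded fourth moments, so it suffices to prove (A.4) for the modified sum.

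Replacing one observation changes at most two of the averages, each by $O(k/N)$. It thus changes the sum by $O(k^{-b}/N)$, and the Efron–Stein inequality gives the variance bound.

A cumulant of $\mathbb E_NZ_j$ of order $m$ is $N^{1-m}$ times a number of size $O(k^{m-1})$ that does not depend on $N$. Each central moment of positive order is therefore a polynomial in $1/N$ with no constant term, whose coefficient of $N^{-m}$ is $O(k^m)$. For moments of order $2J$, only powers $m\ge J$ occur. A Taylor expansion of $H$ to order $2J-1$ proves (A.4). ∎

### Proof of Theorem 5.2

**Proof of statement (i).** The upper bound is in Lemma B.2. If $b=a+1/2$, the lower bound is Theorem 5.1(i). Otherwise, Theorem 5.3 with $r=c_0\varepsilon_n^2$ shows that $\mathsf R\le c_0\varepsilon_n^2$ forces $\mathsf D>0$. The proof of Theorem 5.3 does not use the present theorem.

**Proof of statement (ii).** Let $f=1$, $\gamma_0=0$ and $\Pr\{T=0\mid X\}=\tau\le1/2$. We choose $\tau$ below, and the constants $c,C,c_1,C_1$ do not depend on it. Suppose that $R_n=o_p(1)$. By (4.2), $\|\hat w-\alpha_0\|_n=o_p(1)$.

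*Step 1: these weights leave a large imbalance.* Take $k\asymp\tau n$ and $S_j=\sum_i(1-\alpha_{0i})\psi_j(X_i)$. Then $\mathbb ES_j^2\asymp1$ and $\mathbb ES_j^4\lesssim1$, so $\mathbb E\sum_j|S_j|\gtrsim\tau n$. The variance of this sum is $O(n)$ by Efron–Stein. Evaluate the imbalance at $c_\psi k^{-b}\sum_j\operatorname{sign}(S_j)\psi_j\in\mathcal H$. With probability tending to one,

$$I(\hat w)\ge c_\psi k^{-b}\Big(\frac1n\sum_j|S_j|-\|\hat w-\alpha_0\|_n\Big)\ge c_1\tau^{1-b}n^{-b}. \tag{A.5}$$

*Step 2: other weights leave less.* We use local polynomial reproduction (Wendland, 2005) on cubes adapted to the sample, an idea also used by Krieg and Sonnleitner (2024).

Call a cube $Q$ *full* if each of its $m^d$ congruent subcubes contains a respondent. On the unit cube, the gradient of a polynomial of degree at most $\ell$ is bounded by a constant times its sup norm. For a large fixed $m$, the sup norm of such a polynomial on a full cube is therefore at most twice its largest absolute value at the respondents there.

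By the Hahn–Banach theorem, each $x\in Q$ then has coefficients $\lambda_i(x)$, supported on those respondents, which reproduce these polynomials at $x$ and satisfy $\sum_i|\lambda_i(x)|\le2$. Taylor's theorem gives

$$\sup_{\gamma\in\mathcal H}\Big|\gamma(x)-\sum_i\lambda_i(x)\gamma(X_i)\Big|\le C\operatorname{vol}(Q)^b.$$

Work on the event that the unit cube is full, whose probability tends to one. The expectations in this step are restricted to that event. For each nonrespondent $j$, use the smallest full dyadic cube of volume at least $1/n$ that contains $X_j$. Set

$$w_i^*=T_i+\sum_{j:T_j=0}\lambda_i(X_j).$$

Then $\mathbb E_nw^*=1$.

Index the dyadic levels by $l\ge0$, so that a cube at level $l$ has volume of order $2^{dl}/n$. Such a cube fails to be full with probability at most $C\exp(-c2^{dl})$, even conditionally on one observation. A cube at level $l\ge1$ is used for $j$ only if its child containing $X_j$ is not full. Hence

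$$\mathbb E\,I(w^*)\le C\tau\sum_{l\ge0}(2^{dl}/n)^b\exp(-c2^{dl})\le C_1\tau n^{-b}.$$

Let $N(Q)$ count the observations in $Q$. The part of $w^*-T$ arising at level $l$ has squared empirical norm at most $(4/n)\sum_QN(Q)^2\mathbf 1\{Q\text{ is used}\}$, summed over that level. By Cauchy–Schwarz, its expectation is at most $C2^{dl}\exp(-c2^{dl})$. Summing the square roots gives $\|w^*\|_n=O_p(1)$.

*Step 3: contradiction.* Fix $\tau$ so small that $4C_1\tau\le c_1\tau^{1-b}$. By Markov's inequality, (A.5) and $I(w^*)\le I(\hat w)/2$ hold together with probability at least $1/2-o(1)$.

Since $I$ is convex and $\hat w$ minimizes (4.1), moving from $\hat w$ toward $w^*$ gives

$$0\le\mathbb E_n[\hat w(w^*-\hat w)]+nI(\hat w)\{I(w^*)-I(\hat w)\}.$$

On the event just described, it follows that

$$\frac n2I(\hat w)^2\le\mathbb E_n[(\hat w-\alpha_0)(w^*-\hat w)]+\frac{1-\mathbb E_n\hat w}{1-\tau}\le o_p(1)+2I(\hat w).$$

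This contradicts (A.5), because $b\le1/2$. ∎

### Proof of Theorem 5.3

*Step 1: upper bounds for weighting estimators.* By (4.2), Lemma B.1 and (A.1), we have $\mathsf R(\tilde\theta_k)\lesssim k/n$ for $k_1\lesssim k\lesssim\max\{k_1,k_2\}$. In this range, Lemma B.2 gives

$$\mathsf D(\tilde\theta_k)\lesssim k/n+k^{1-2b}+\varepsilon_n^2. \tag{A.6}$$

In case (ii), take $k\asymp k_1$. Then (A.6) is $O(\varepsilon_n^2)$, and $\mathsf R\le r$ if $C_0$ is large.

In case (i), take the largest $k\le nr/C$, with $C$ a large constant. For sufficiently large $C_0$ and small $c_0$, we have $k_1\le k\le k_2/3$ and $\mathsf R\le r$. The bound (A.6) has order $(nr)^{1-2b}=\varepsilon_n^2\Lambda^{2b-1}$.

*Step 2: upper bound for the thresholded estimator.* Consider case (i), and mark by primes the terms of Lemma B.1 for $k'$ cubes. With $\mathcal N$ standard normal given $\mathscr W_n$,

$$\sqrt n(|Z|-t)_+\le\sqrt n\big(|A_1|+|A_2|+|A_1'|\big)+\big(\sqrt n|A_2'|-\sqrt{k'/n}\big)_++\sqrt{\hat v}\,\big(|\mathcal N|-\sqrt{2L}\big)_+.$$

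The first term has second moment $O(k/n)$ by Lemma B.1 and (A.1). For a fixed $q\ge\max\{2,1/(b-1/2)\}$, the second has second moment at most

$$(k'/n)^{1-q/2}\,\mathbb E|\sqrt nA_2'|^q\lesssim(k'/n)(k')^{q(1/2-b)}\le1/n.$$

The third has second moment at most $e^{-L}\mathbb E\hat v\lesssim(k/k_2)(k'/n)\lesssim k/n$. Thus $\mathsf R(\check\theta_k)\lesssim k/n$, and we can choose $k\asymp nr$ as in Step 1.

Next write $\check\theta_k=\tilde\theta_{k'}-Z^t$, where $Z^t$ is $Z$ truncated to $[-t,t]$. On $\mathcal E_k\cap\mathcal E_{k'}$, both sets of weights balance the coarse basis, so $\mathbb E_n[w^k(w^{k'}-w^k)]=0$. Consequently,

$$n\operatorname{cov}(\tilde\theta_{k'},Z\mid\mathscr W_n)=\mathbb E_n[w^{k'}(w^{k'}-w^k)]\ge0.$$

This inequality also holds if either set of weights is zero. The pair is conditionally normal and truncation is nondecreasing, so $\operatorname{cov}(\tilde\theta_{k'},Z^t\mid\mathscr W_n)\ge0$ for every $\gamma$. The conditional bias of $\tilde\theta_{k'}$ is at most $I(w^{k'})$ in absolute value. Expanding the square gives

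$$\mathsf M(\check\theta_k)\le\mathsf M(\tilde\theta_{k'})+nI(w^{k'})^2+2nt^2.$$

By (A.6) and Lemma B.1,

$$\mathsf D(\check\theta_k)\lesssim(k')^{1-2b}+Lk'/n+\varepsilon_n^2\asymp\varepsilon_n^2L^{1-1/(2b)}.$$

Since $L\asymp\log\Lambda$, all the upper bounds follow.

*Step 3: the benchmark risk.* Take $\omega$ and $f$ from (A.2). Orthogonality of $\psi$ gives $\mathbb E[p(1-2T)]=\int p\,(\omega/2-1)=0$. On $\mathcal E_k$,

$$w^k-2T=Tp'\hat G^{-1}\mathbb E_n[p(1-2T)],\qquad \mathbb E_nw^k=1.$$

It follows that $\mathbb E\|w^k-2T\|_n^2\lesssim k/n$ and $\|w^k\|_n^2\le\|w^k-2T\|_n^2+V_n(2)$. The latter inequality is trivial outside $\mathcal E_k$. Since $\mathbb EV_n(2)=2$, Lemma B.1(ii) yields, for any $k$ in its range,

$$\mathbb E\,\mathsf M(\hat\theta_{ML})\le\mathbb E\,\mathsf M(\tilde\theta_k)\le2+C\big(k/n+nk^{-2b}v_k\big). \tag{A.7}$$

*Step 4: lower bound in case (ii).* Take $Ak_2\le k\le2^dAk_2$, $\delta_1=c_\psi k^{-a}$ and all $\xi_j=1$. Then

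$$\mathbb EV_n(\omega)=\tfrac12\int\omega^2=2+\tfrac12\delta_1^2\int\psi^2.$$

Here $k/n=o(k^{-2a})$ and $nk^{-2b}\le A^{-2b}$. For a large fixed $A$, (A.7) gives

$$\mathbb E\,\mathsf M(\hat\theta_{ML})\le\mathbb EV_n(\omega)-c\varepsilon_n^2.$$

Apply Lemma B.3 with $h=0$ and $g=\omega$, noting that $\|\omega\|_{s_\gamma}\lesssim k^{b-a}\lesssim\sqrt n\,\varepsilon_n$. The variable $U_0$ of that lemma is the remainder under $\gamma_0=\mu\omega$. The prior does not depend on the sample, so $\mathbb Eu_0^2\le\mathsf R(\hat\theta)\le r$. Therefore

$$\mathsf D(\hat\theta)\ge c\varepsilon_n^2-C\varepsilon_n\sqrt r.$$

For small $c_0$, this is at least $c\varepsilon_n^2/2$.

*Step 5: lower bounds in case (i).* Let $f=1$ and $\omega=2$. Using (A.7) with $\delta_1=0$ and $k\asymp k_2$ gives

$$\mathbb E\,\mathsf M(\hat\theta_{ML})\le2+C\varepsilon_n^2. \tag{A.8}$$

For a number $x\ge1$ chosen below, let $k$ now be the smallest number of cubes such that $\delta:=c_\psi k^{-b}\le x/\sqrt n$. Our choices will ensure $k\asymp k_2x^{-1/b}\to\infty$. Put

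$$S_j=\frac1{\sqrt n}\sum_i(1-2T_i)\psi_j(X_i),\qquad h=\delta\sum_j\operatorname{sign}(S_j)\psi_j,\qquad \beta=\delta\sum_j|S_j|.$$

We have $\mathbb ES_j^2\asymp k^{-1}$ and $\mathbb ES_j^4\lesssim k^{-2}$, so $\mathbb E\sum_j|S_j|\gtrsim\sqrt k$. Efron–Stein bounds the variance of this sum by 2. With probability at least $3/4$, therefore,

$$\beta\ge\beta_0:=c_1\varepsilon_nx^{1-1/(2b)}.$$

Apply Lemma B.3 with $g=2$. As functions of the outcomes and $\mu$, its variables satisfy $U_h=U_0-\beta$. As in Step 4, $\mathbb Eu_0^2\le r$, so $u_0\le2\sqrt r$ with probability at least $3/4$.

Given $\mathscr W_n$ and $\mu$, the likelihood ratio of $h+2\mu$ to $2\mu$ has second moment $\exp\{\sum_iT_ih(X_i)^2\}\le e^{x^2}$. Cauchy–Schwarz, used as in Brown and Low (1996), gives $|\mathbb E^hU_0|\le e^{x^2/2}u_0$.

For a weighting estimator, adding $h$ to the regression function shifts $U_0$ by $\sqrt n\,\mathbb E_n[(w-2T)h]$. Its absolute value is at most $x\|w-2T\|_n\le xu_0$. Thus $|\mathbb E^hU_0|\le F(x)u_0$, where

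$$F(x)=\begin{cases}2x&\text{for weighting estimators},\\ e^{x^2/2}&\text{for arbitrary estimators}.\end{cases}$$

Suppose that

$$4\sqrt r\,F(x)\le\beta_0. \tag{A.9}$$

Then $u_h\ge\beta-F(x)u_0\ge\beta_0/2$ with probability at least $1/2$. For every sample, Lemma B.3 gives $\mathsf M(\hat\theta)\ge V_n(2)+u_h^2/2-C/n$. Combining this with (A.8),

$$\mathsf D(\hat\theta)\ge\frac{\beta_0^2}{16}-C\varepsilon_n^2\gtrsim\varepsilon_n^2x^{2-1/b},$$

once $x$ exceeds a fixed constant.

For weighting estimators choose $x=(c_1^2\Lambda/64)^b$. For arbitrary estimators choose $x^2=\frac12\log\Lambda$. If $c_0$ is small, both choices are large enough and satisfy (A.9). They give $k\asymp nr$ and $k\asymp k_2(\log\Lambda)^{-1/(2b)}$, respectively, and both diverge uniformly in $r$. Substituting $x$ proves the two lower bounds. ∎

## B Additional lemmas

**Lemma B.1.** *Suppose Assumption H holds and $k\le n^{1-\iota}$ for a fixed $\iota>0$. Uniformly over $\mathcal P$:*

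*(i) $\mathbb E\|w^k-\alpha_0\|_n^2\lesssim v_k$.*

*(ii) If $b>1/2$, then $\mathbb E\,I(w^k)^2\lesssim k^{-2b}v_k$.*

*(iii) We can write $\mathbb E_n[(w^k-1)\gamma_0]=A_1+A_2$, where, for each fixed $q\ge2$,*

$$n\,\mathbb EA_1^2\lesssim nk^{-2(a+b)}+k^{-2b},\qquad \big(\mathbb E|\sqrt nA_2|^q\big)^{1/q}\le C_q\,k^{1/2-b}v_k^{1/2}.$$

*Proof.* We have $\|p\|^2\lesssim k$, and the eigenvalues of $G=\mathbb E[Tpp']$ lie in $[B^{-2},B]$. The matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives

$$\Pr(\mathcal E_k^c)\le\dim(p)\exp\Big\{-\frac{n\lambda_{\min}(G)}{8\sup_x\|p(x)\|^2}\Big\}\le Cke^{-cn/k}.$$

Since $w^k=0$ on $\mathcal E_k^c$, this event contributes less than any power of $1/n$. We work on $\mathcal E_k$.

We use one moment bound repeatedly. If $Z_i$ are independent centered vectors with $\|Z_i\|\le z$, then $(\mathbb E\|\mathbb E_nZ\|^q)^{1/q}\le C_qz/\sqrt n$. This follows from the second moment and the bounded differences inequality.

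Statement (i). Let $\bar\omega$ be the piecewise Taylor polynomial of $\omega$, so that $\|\omega-\bar\omega\|_\infty\lesssim k^{-a}$. Then $w^k-T\bar\omega=Tp'\eta$, where

$$\eta=\hat G^{-1}\mathbb E_n[p(1-T\bar\omega)]=\hat G^{-1}\mathbb E_n[p(1-\alpha_0)]+\hat G^{-1}\mathbb E_n[Tp(\omega-\bar\omega)].$$

The last term is a least squares coefficient, and a least squares fit does not increase the empirical norm. Hence

$$\|\eta\|\lesssim\|w^k-T\bar\omega\|_n\lesssim\|\mathbb E_n[p(1-\alpha_0)]\|+k^{-a}.$$

Since $\mathbb E[\alpha_0\mid X]=1$, the right side is $O(v_k^{1/2})$ in every $L^q$. Statement (i) follows.

Statement (ii). For $\gamma\in\mathcal H$, let $\gamma^{(j)}$ be its piecewise Taylor polynomial on $2^{dj}k$ cubes, and let $p^{(j)}$ be the corresponding basis. Exact balance gives

$$\mathbb E_n[(w^k-1)\gamma]=\mathbb E_n[(w^k-\alpha_0)(\gamma-\gamma^{(0)})]+\sum_{j\ge1}\mathbb E_n[(\alpha_0-1)(\gamma^{(j)}-\gamma^{(j-1)})].$$

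The coefficient vector of the $j$th increment has norm $O((2^{dj}k)^{-b})$, uniformly in $\gamma$. Thus

$$I(w^k)\lesssim k^{-b}\|w^k-\alpha_0\|_n+\sum_{j\ge1}(2^{dj}k)^{-b}\big\|\mathbb E_n[(\alpha_0-1)p^{(j)}]\big\|.$$

The $j$th summand is $O((2^{dj}k)^{1/2-b}/\sqrt n)$ in $L^2$. Since $b>1/2$, summation proves (ii).

Statement (iii). Let $u=\gamma_0-p'G^{-1}\mathbb E[Tp\gamma_0]$, so that $\mathbb E[Tpu]=0$. The projection acts separately on each cube, with a weight bounded above and away from zero. Equivalence of norms on polynomials makes it bounded in sup norm, so $\|u\|_\infty\lesssim k^{-b}$.

Put $A_1=\mathbb E_n[(T\bar\omega-1)u]$. Its mean is $\mathbb E[T(\bar\omega-\omega)u]=O(k^{-a-b})$, and its variance is $O(k^{-2b}/n)$. By exact balance, the remaining term on $\mathcal E_k$ is

$$A_2=\eta'\mathbb E_n[Tpu]=\mathbb E_n[p(1-T\bar\omega)]'\,\hat G^{-1}\,\mathbb E_n[Tpu]. \tag{B.1}$$

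Apply Cauchy–Schwarz and the moment bound with exponent $2q$. ∎

**Lemma B.2.** *Suppose Assumption H holds and $b>1/2$. Then $\mathsf R(\hat\theta_{ML})\lesssim\varepsilon_n^2$. For $k$ as in Lemma B.1,*

$$\mathsf D(\tilde\theta_k)\lesssim(1+nk^{-2b})v_k+\varepsilon_n^2.$$

*Proof.* There is a function $g$ with

$$\|g-\omega\|_\infty\lesssim\varepsilon_n,\qquad \|g\|_{s_\gamma}\lesssim\sqrt n\,\varepsilon_n.$$

If $a\ge b$, take $g=\omega$. Otherwise, extend $\omega$ to $\mathbb R^d$ with comparable Hölder norm. Convolve it, at bandwidth $k_2^{-1/d}$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\ell$ vanish. The error is $O(k_2^{-a})$, and the Hölder norm of order $s_\gamma$ is $O(k_2^{b-a})=O(\sqrt n\,k_2^{-a})$.

For any weights $w$,

$$\|w\|_n^2=\|w-Tg\|_n^2+2\mathbb E_n[(w-1)g]+V_n(g),$$

$$2\big|\mathbb E_n[(w-1)g]\big|\le2\|g\|_{s_\gamma}I(w)\le\frac n2I(w)^2+C\varepsilon_n^2.$$

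Put $Q(w)=\|w-\alpha_0\|_n^2+nI(w)^2$. These relations imply

$$\tfrac12Q(w)-C\varepsilon_n^2\le\mathsf M(\mathbb E_n[wY])-V_n(g)\le2Q(w)+C\varepsilon_n^2. \tag{B.2}$$

By Lemma B.1, $\mathbb EQ(w^k)\lesssim(1+nk^{-2b})v_k$. Applying (B.2) to $w^k$ and $\hat w$ proves the bound on $\mathsf D$.

Optimality of $\hat w$ also gives $Q(\hat w)\le4Q(w^k)+C\varepsilon_n^2$. With $k\asymp k_2$, this yields $\mathbb EQ(\hat w)\lesssim\varepsilon_n^2$. Finally, (4.2) gives $\mathbb E[R_n^2\mid\mathscr W_n]\le Q(\hat w)$. ∎

The last lemma uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), and keeps the squared remainder in the bound.

**Lemma B.3.** *Suppose Assumption H holds. Fix $\mathscr W_n$ and functions $g,h$ with $0<\|g\|_{s_\gamma}<\infty$ and $\|h\|_{s_\gamma}\le1$. Let $\mu$ have density*

$$\rho(\mu)=\|g\|_{s_\gamma}\cos^2\big(\pi\|g\|_{s_\gamma}\mu/2\big),\qquad |\mu|\le1/\|g\|_{s_\gamma}.$$

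*Write $\mathbb E^h$ for expectation over $\mu$ and the outcomes when the regression function is $\gamma_\mu=h+\mu g$. For any estimator, put*

$$U_h=\sqrt n\big(\hat\theta-\mathbb E_n[\gamma_\mu+Tg(Y-\gamma_\mu)]\big),\qquad u_h=(\mathbb E^hU_h^2)^{1/2}.$$

*Then either $\mathsf M(\hat\theta)=\infty$, or $u_h<\infty$ and*

$$\mathsf M(\hat\theta)\ge V_n(g)+u_h^2-2\pi u_h\|g\|_{s_\gamma}/\sqrt n.$$

*Proof.* Suppose $\mathsf M(\hat\theta)<\infty$, and let $S=\sqrt n\,\mathbb E_n[Tg(Y-\gamma_\mu)]$. Since $\gamma_\mu\in\mathcal H$ and $\sqrt n(\hat\theta-\mathbb E_n\gamma_\mu)=U_h+S$, we have $u_h<\infty$ and

$$\mathsf M(\hat\theta)\ge u_h^2+\mathbb E_n[Tg^2]+2\mathbb E^h[U_hS].$$

The derivative in $\mu$ of the joint log density of $\mu$ and the outcomes is $\sqrt nS+\rho'/\rho$. For fixed outcomes, $\partial_\mu U_h=-\sqrt n\,\mathbb E_n[g-Tg^2]$. The density $\rho$ vanishes at its endpoints, so integration by parts gives

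$$\mathbb E^h[U_hS]=\mathbb E_n[g-Tg^2]-n^{-1/2}\,\mathbb E^h[U_h\rho'/\rho].$$

The claim follows from Cauchy–Schwarz and $\int(\rho')^2/\rho=\pi^2\|g\|_{s_\gamma}^2$. ∎
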